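# Sample-path solution of stochastic programs in steady state: The limit of the simulated functions and a moment threshold for their derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for the sample-path method, including those for stochastic mathematical programs with complementarity constraints, assume that the simulated functions and their derivatives converge continuously. We ask when a steady-state simulation with common random numbers has this property. The simulation is a smooth, uniformly ergodic Markov recursion with an $N$-dimensional state and a fixed initial state. Its noise satisfies a rank condition in $d$ decision directions.

For $d>N$ we identify the limit at almost every decision. A simulated objective epi-converges there to the smallest mean over all stationary solutions of the recursion, including those that anticipate the random numbers. For $d\ge N$, at almost every decision and apart from a critical case, the derivatives up to order $k\ge1$ converge for all smooth outputs exactly when the $k$th moment of the Lipschitz constant of the iterated map decays exponentially.

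For fewer decision variables we give separate sufficient and necessary conditions. In an example on the sphere with $d$ variables, convergence of order $k$ holds if $d+k<N$ and fails if $d+k>N$. The example yields a regular program with complementarity constraints whose sample-path solutions converge almost surely to an infeasible point.

**Keywords:** sample-path methods, steady-state simulation, common random numbers, complementarity constraints, perturbation analysis, random dynamical systems

## 1 Introduction

Many optimization and equilibrium models have data that are long-run averages of a stochastic system. The sample-path method simulates the system for $n$ steps, uses the same random numbers for every decision, and solves the resulting deterministic problem. It was justified for optimization by Robinson (1996), for variational inequalities by Gürkan *et al.* (1999), and for mathematical programs with complementarity constraints (MPCC's) by Birbil *et al.* (2004).

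These analyses combine a regularity assumption on the true problem with a convergence assumption on the simulation. Theorems 1 and 2 of Birbil *et al.* (2004) require continuous convergence of the constraint functions and of the estimates of first derivatives. Their Theorem 4 requires it for second derivatives too. Ergodicity, however, only gives convergence of function values at each fixed decision. An optimizer chooses its decision after the random numbers have been drawn, so this is not enough.

The gap has been closed under structural assumptions: convexity in Plambeck *et al.* (1996), a damping condition in Duffie and Singleton (1993), and monotonicity in Santos (2010), who leaves nonmonotone systems open. Dong *et al.* (2026) use average contraction of Jacobian products to bound the error of derivative estimators. In the opposite direction, Gorodetski and Kleptsyn (2021) study monotone one-parameter families of random $SL(2,\mathbb R)$ products that are not uniformly hyperbolic, and find a random dense set of parameters with atypical growth. McGoff and Nobel (2016) describe limits of empirical risk minimization through joinings, in a setting where the initial state is itself optimized.

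We keep the initial state fixed, as a simulation does. The answer then depends on how the number of decision variables compares with the dimension $N$ of the state. Our results concern smooth, uniformly ergodic recursions. Except for the sufficient conditions, they assume a rank condition in $d$ decision directions, which is generic for autoregressions with bounded drift and additive noise.

- For $d>N$ we determine, at almost every decision, the limit of a simulated objective, whether or not it is the intended one (Theorem 1). It is the long-run cost of a planner who chooses the initial state after seeing all the random numbers.
- For $d\ge N$ we find, at almost every decision, the exact threshold for convergence of the derivatives of order $k\ge 1$, leaving only the critical value undecided (Theorem 2). The cases $k=1,2$ are the convergence hypotheses of Birbil *et al.* (2004) with pathwise derivatives.
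- For any number $n_0$ of decision variables, decay of the moment of order $n_0+k$ of the Jacobian along single trajectories gives convergence of order $k$ (Theorem 2). An example shows how closely this condition locates the failure (Theorem 3).
- We exhibit an analytic MPCC with independent, identically distributed observations at each decision, for which the sample-path method converges almost surely to an infeasible point.

The main tool is the energy, or second moment, method of geometric measure theory; see Mattila (1995). We use it to show that the random graph of the state, as a function of the decision, hits targets that depend on the future random numbers. The targets need no continuity in the decision, so no hyperbolicity is assumed.

Section 2 describes the model. Section 3 proves the two main theorems. Section 4 discusses their consequences and gives the examples, and Section 5 concludes. The technical facts about the rank condition are in the Appendix.

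## 2 Background material and sample-path methods

Let $\Theta\subseteq\mathbb R^{n_0}$ be open. The problem of interest is

$$
\begin{array}{lll}
\text{SMPCC}&\min& f(z)\\
&\text{s.t.}&\min\{F_{i1}(z),\dots,F_{il}(z)\}=0,\qquad i=1,\dots,m,\\
&&g(z)\le0,\quad h(z)=0,\quad z\in\Theta .
\end{array}
$$

We collect its data in one vector function $H_\infty=(f,g,h,F)$. The program $\mathrm{MPCC}_n$ has a simulated function $H_n$ in place of $H_\infty$.

The state space $M$ is either $\mathbb R^N$ or a compact $N$-dimensional smooth submanifold, without boundary, of a Euclidean space. The random numbers $\omega=(\xi_1,\xi_2,\dots)$ are independent and identically distributed on a smooth manifold $\Xi$, with a positive continuous density. We write $(\Omega,P)$ for the sequence space, $\sigma$ for the shift, and $\mathcal F_t$ for the $\sigma$-field generated by $\xi_1,\dots,\xi_t$. The simulation is

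$$
X_0(z)=x_0,\qquad X_{t+1}(z)=T(z,X_t(z),\xi_{t+1}). \tag{1}
$$

Let $T^t(z,x,\omega)$ be the state after $t$ steps from $x$. The following assumptions hold throughout.

**(A1)** $T:\Theta\times M\times\Xi\to M$ is $C^\infty$. Each of its partial derivatives in $(z,x)$ of positive order is bounded. Moreover $|T(z,x,\xi)|\le\beta(\xi)$ for a finite measurable function $\beta$.

**(A2)** There are an integer $j$ and a positive continuous function $p_0$ on $M$ such that $P(T^j(z,x,\cdot)\in A)\ge\int_Ap_0$ for all $z$, $x$ and Borel sets $A$.

If $M$ is compact, we extend functions of $x$ to a neighborhood of $M$ by nearest-point projection. This does not change the norms of first derivatives on $M$.

An *output* is a bounded smooth vector function $\psi(z,x,\xi)$ whose partial derivatives in $(z,x)$ are each bounded. Put

$$
A_n(z,x,\omega)=\frac1n\sum_{t=0}^{n-1}\psi\big(z,T^t(z,x,\omega),\xi_{t+1}\big),\qquad H_n(z)=A_n(z,x_0,\omega).
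$$

Assumption (A2) implies Doeblin's condition. Hence the chain has a unique stationary law $\pi_z$, and at each $z$ the average $H_n(z)$ converges almost surely to the stationary mean $H_\infty(z)$. Also,

$$
\mathbb E|H_n(z)-H_\infty(z)|\le Cn^{-1/2}\quad\text{for all } z. \tag{2}
$$

Here and below, $c$ and $C$ are positive constants that may change from line to line. The derivatives of $H_n$ are the estimators of infinitesimal perturbation analysis (Glasserman (1991)).

Recall that $H_n$ converges continuously at $\bar z$ if $H_n(z_n)\to H_\infty(\bar z)$ whenever $z_n\to\bar z$. A scalar sequence $H_n$ epi-converges at $\bar z$ to $a$ if $\liminf H_n(z_n)\ge a$ for every such sequence, and $H_n(z_n)\to a$ for one of them.

**Definition 1** *An output converges to order $k$ at $\bar z$ if there is a neighborhood of $\bar z$ on which $H_\infty$ is $C^k$ and on which, with probability one, $H_n\to H_\infty$ uniformly together with all derivatives of order at most $k$.*

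The next notion comes from the theory of random dynamical systems; see Crauel (1991) and Arnold (1998).

**Definition 2** *A stationary solution at $z$ is a probability measure $\mu$ on $M\times\Omega$ that has marginal $P$ on $\Omega$ and is invariant under $S_z(x,\omega)=(T(z,x,\xi_1),\sigma\omega)$. We put*

$$
K(z)=\Big\{\int\psi(z,x,\xi_1)\,d\mu\ :\ \mu\text{ is a stationary solution at }z\Big\}.
$$

The product $\pi_z\otimes P$ is a stationary solution, so $H_\infty(z)\in K(z)$. Any other stationary solution is *anticipating*: its initial state is not independent of the future random numbers. By (A1) the stationary solutions form a tight, closed, convex set. Thus $K(z)$ is compact and convex.

Our regularity condition says that the noise can move the state and its sensitivity independently. Fix a subspace $D\subseteq\mathbb R^{n_0}$ of dimension $d\ge1$. We write $\partial_e$ for the derivative in a direction $e$ of the variables $(z,x)$.

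**Definition 3** *The rank condition holds at $\bar z$ if for each $y\in M$ there are an integer $\ell$, a state $\bar x$ and a point $\bar\xi\in\Xi^\ell$ with $T^\ell(\bar z,\bar x,\bar\xi)=y$ and the following property. For every nonzero $e=(v,w)$, with $v\in D$ and $w$ tangent to $M$ at $\bar x$, the map*

$$
\xi\mapsto\big(T^\ell(\bar z,\bar x,\xi),\ \partial_eT^\ell(\bar z,\bar x,\xi)\big)
$$

*has rank $2N$ at $\bar\xi$.*

Finally, put $L_t(z,\omega)=\sup_{x\in M}\|\partial_xT^t(z,x,\omega)\|$. For $p>0$ define

$$
\Gamma(z,p)=\lim_{t\to\infty}\frac1t\log\mathbb E\,L_t(z)^p,\qquad
\Lambda(z,p)=\lim_{t\to\infty}\frac1t\log\sup_{x\in M}\mathbb E\|\partial_xT^t(z,x)\|^p .
$$

By submultiplicativity both limits exist in $[-\infty,\infty)$ and equal the infima over $t$. So each is negative exactly when the quantity under the logarithm is below one for some $t$. Both are upper semicontinuous in $z$, and $\Lambda\le\Gamma$. Neither involves more than one decision.

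## 3 Convergence of the sample-path functions in steady state

### 3.1 An outer bound and a hitting estimate

The first lemma is the usual argument behind semiuniform ergodic theorems; compare Cao (2006) and Jäger and Keller (2012).

**Lemma 1** *With probability one, $\operatorname{dist}(A_{n_i}(z_i,x_i,\omega),K(z))\to0$ for all sequences $n_i\to\infty$, $z_i\to z\in\Theta$ and $x_i\in M$.*

**Proof.** For almost every $\omega$, the empirical measures of $(\sigma^t\omega)$ converge weakly to $P$, and for each integer $b$ the frequency of $\beta(\xi_t)>b$ converges to its probability. Fix such an $\omega$. Let $\mu_i$ be the empirical measure of the first $n_i$ points of the orbit of $(x_i,\omega)$ under $S_{z_i}$.

By (A1) the $\mu_i$ are tight, and every weak cluster point has marginal $P$. The measures $\mu_i$ and $\mu_i\circ S_{z_i}^{-1}$ differ by at most $2/n_i$ in total variation. Also $S_{z_i}\to S_z$ uniformly. Hence every cluster point is a stationary solution at $z$. Since $\psi(z_i,\cdot)\to\psi(z,\cdot)$ uniformly, the claim follows. ∎

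The rank condition enters through the following estimates, which are proved in the Appendix. Densities refer to the natural volumes on $M$, on $M\times M$ and on the tangent bundle.

**Lemma 2** *Let the rank condition hold at $\bar z$, and let $y\in M$. There are an integer $\ell$, open neighborhoods $W$ of $\bar z$ and $V$ of $y$, a nonempty open set $O\subseteq M$, a Borel set $G\subseteq\Xi^\ell$ and a constant $C$ with the following properties. Let $x,x'\in O$ and $z,z'\in W$ with $z-z'\in D\setminus\{0\}$. Restricted to the event $(\xi_1,\dots,\xi_\ell)\in G$:*

*a) $T^\ell(z,x)$ has a density that is at most $C$ everywhere and at least $1/C$ on $V$;*

*b) $(T^\ell(z,x),T^\ell(z',x'))$ has a density at most $C(|z-z'|+|x-x'|)^{-N}$;*

*c) $(T^\ell(z,x),\partial_eT^\ell(z,x))$ has a density at most $C$, for each unit vector $e=(v,w)$ with $v\in D$ and $w$ tangent at $x$.*

Keep these objects fixed. Let $Y\subset V$ be compact, and let $B\subset W$ be a closed ball of radius at most one in a translate of $D$.

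For $0\le s\le N$ and $\kappa\ge1$, an *$(s,\kappa)$-measure* is a probability measure that gives mass at most $\kappa\rho^s$ to every open ball of radius $\rho$. Every probability measure is a $(0,1)$-measure. For a closed set $\mathcal G\subseteq B\times Y\times\Omega$ with sections $\mathcal G_{z,\omega}\subseteq Y$, put

$$
q(z)=P(\mathcal G_{z,\omega}\text{ carries an }(s,\kappa)\text{-measure}),\qquad
\mathcal E(r)=\int_{v\in D,\ |v|\le2}\max(r,|v|)^{s-N}\,dv .
$$

**Lemma 3** *There are $c,r_0>0$, independent of $\mathcal G$, such that the following holds for all $r\in(0,r_0]$, all integers $\tau\ge0$, and $u=\tau+j+\ell$.*

*1) We have*

$$
P\big(\operatorname{dist}(X_u(z),\mathcal G_{z,\sigma^u\omega})<r\text{ for some }z\in B\ \big|\ \mathcal F_\tau\big)\ \ge\ \frac{c}{\kappa\,\mathcal E(r)}\int_Bq(z)\,dz. \tag{3}
$$

*2) Suppose that, for some $t$ and $R>0$, one has $\|\partial_xT^t(z,x,\omega)\|\ge R$ whenever $\operatorname{dist}(x,\mathcal G_{z,\omega})<r$. Let $v\in D$ be a unit vector. Then the right side of (3) is also a lower bound for $P(\max_{z\in B}|\partial_vX_{u+t}(z)|\ge cR\mid\mathcal F_\tau)$.*

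**Proof.** The triples $(z,\omega,\eta)$ in which $\eta$ is an $(s,\kappa)$-measure carried by $\mathcal G_{z,\omega}$ form a closed set. The probability measures on $Y$ form a compact metric space. So the projection on $(z,\omega)$ is closed, and the Kuratowski–Ryll-Nardzewski theorem gives a Borel selection $\eta_{z,\omega}$ on it. Put $\eta_{z,\omega}=0$ elsewhere. Define

$$
I(z)=\mathbf 1\{X_{u-\ell}(z)\in O,\ (\xi_{u-\ell+1},\dots,\xi_u)\in G\}\ \eta_{z,\sigma^u\omega}\{y':|y'-X_u(z)|<r\}.
$$

The block $(\xi_{u-\ell+1},\dots,\xi_u)$ is independent of the $\sigma$-field $\mathcal H$ generated by $\mathcal F_{u-\ell}$ and $\sigma^u\omega$.

On the event that $X_{u-\ell}(z)\in O$ and $\eta_{z,\sigma^u\omega}\ne0$, Lemma 2 a) gives $\mathbb E[I(z)\mid\mathcal H]\ge cr^N$ for small $r$. By (A2) and the independence of past and future,

$$
\mathbb E[I(z)\mid\mathcal F_\tau]\ge c\,q(z)\,r^N. \tag{4}
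$$

Now let $z\ne z'$, suppose both states at time $u-\ell$ lie in $O$, and put

$$
\rho=\max\big(r,\ |z-z'|+|X_{u-\ell}(z)-X_{u-\ell}(z')|\big).
$$

For $y_1,y_2\in Y$, consider the event that the block lies in $G$, $|X_u(z)-y_1|<r$ and $|X_u(z')-y_2|<r$. By Lemma 2 a) and b), its probability given $\mathcal H$ is at most $Cr^{2N}\rho^{-N}$. Since $T^\ell$ is Lipschitz, the event is empty unless $|y_1-y_2|<C\rho$.

Integrating in $y_1$ and $y_2$ against the two selected measures gives $\mathbb E[I(z)I(z')\mid\mathcal H]\le C\kappa r^{2N}\rho^{s-N}$. The left side vanishes if $\eta_{z,\sigma^u\omega}=0$. Hence

$$
\mathbb E[I(z)I(z')\mid\mathcal F_\tau]\le C\kappa\,q(z)\,r^{2N}\max(r,|z-z'|)^{s-N}. \tag{5}
$$

Let $Z=\int_BI(z)\,dz$. The Cauchy–Schwarz inequality gives $P(Z>0\mid\mathcal F_\tau)\ge\mathbb E[Z\mid\mathcal F_\tau]^2/\mathbb E[Z^2\mid\mathcal F_\tau]$. With (4) and (5), this proves (3).

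For 2), put $e=(v,\partial_vX_{u-\ell}(z))$, so that $|e|\ge1$. The chain rule gives

$$
\partial_vX_{u+t}(z)=|e|\,\Pi w+b,\qquad \Pi=\partial_xT^t(z,X_u(z),\sigma^u\omega).
$$

Here $w$ is the derivative of the $\ell$-step map in the direction $e/|e|$, which is bounded. Both $\Pi$ and $b$ depend only on $z$, $X_u(z)$ and $\sigma^u\omega$.

If $I(z)>0$, then $\|\Pi\|\ge R$. Given $\mathcal H$ and $X_u(z)$, the inequality $|\partial_vX_{u+t}(z)|<\delta R$ then confines $w$ to a slab of width $2\delta$. By Lemma 2 c),

$$
\mathbb E\big[I(z)\mathbf 1\{|\partial_vX_{u+t}(z)|<\delta R\}\ \big|\ \mathcal H\big]\le C\delta r^N .
$$

For a small fixed $\delta$, the variable $I(z)\mathbf 1\{|\partial_vX_{u+t}(z)|\ge\delta R\}$ therefore satisfies (4) with half the constant. It also satisfies (5), so the same argument applies to it. ∎

### 3.2 The limit of the sample-path functions

Let $K_d(z)$ be the set of values $a$ for which, with positive outer probability, the set

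$$
\{x\in M:\ A_n(z,x,\omega)\to a\} \tag{6}
$$

is nonempty and has Hausdorff dimension greater than $N-d$. The next theorem says that a small change of the decision can produce every such value, although the initial state is fixed.

**Theorem 1** *Assume (A1) and (A2), and fix an output. There is a set $\Theta^*\subseteq\Theta$ of full Lebesgue measure such that, with probability one, the following statements hold.*

*1) Whenever $z_n\to\bar z\in\Theta$, all cluster points of $H_n(z_n)$ lie in $K(\bar z)$.*

*2) If $\bar z\in\Theta^*$ and the rank condition holds at $\bar z$, then for every $a\in K_d(\bar z)$ there are $z_n\to\bar z$ with $H_n(z_n)\to a$.*

*3) If in addition $d>N$, then such a sequence exists for every extreme point $a$ of $K(\bar z)$. Hence $H_n$ converges continuously at $\bar z$ if and only if $K(\bar z)$ is a single point. For a scalar output, such a sequence exists for every $a\in K(\bar z)$, and $H_n$ epi-converges at $\bar z$ to $\min K(\bar z)$.*

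**Proof.** Statement 1) follows from Lemma 1.

To define $\Theta^*$, fix a countable family of compact subsets of $M$ that contains a neighborhood base at each point. Consider the countably many tuples $(U,Y,n',s,\kappa)$, where $U$ is a closed rational ball in the output space, $Y$ belongs to the family, $s\in[0,N]$ is rational, and $n'$ and $\kappa$ are positive integers. Each tuple defines a closed set

$$
\mathcal G=\{(z,x,\omega)\in\Theta\times Y\times\Omega:\ A_n(z,x,\omega)\in U\text{ for all }n\ge n'\}
$$

and a Borel function $q$ on $\Theta$ as in Section 3.1. Remove from $\Theta$ each point of $\{q>0\}$ that has a neighborhood in which $\{q>0\}$ is Lebesgue null. These points form a null set. Let $\Theta^*$ be what remains after this has been done for all tuples.

Let $\bar z$ and $a$ be as in 2). Let $W'\subseteq\Theta$ be an open rational ball containing $\bar z$, and let $U$ contain $a$ in its interior. We claim that

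$$
\text{with probability one, some }z\in W'\text{ satisfies }\operatorname{dist}(H_n(z),U)\to0. \tag{7}
$$

The sets $Y$ of the family that lie in some neighborhood $V$ from Lemma 2 cover $M$. The set (6) at $\bar z$ is covered by the sections $\mathcal G_{\bar z,\omega}$ for these $Y$ and all $n'$.

If $d>N$, take $s=0$ and $\kappa=1$. If $d\le N$, use the countable stability of Hausdorff dimension and Frostman's lemma: a compact set of dimension greater than $s$ carries an $(s,\kappa)$-measure for some $\kappa$ (Mattila (1995), Chapter 8). In either case, one tuple with such a $Y$ has $s>N-d$ and $q(\bar z)>0$.

By the definition of $\Theta^*$ and Fubini's theorem, there is a closed ball $B\subset W\cap W'$ in a translate of $D$ with $\int_Bq>0$. Since $d+s>N$, the function $\mathcal E(r)$ is bounded. So the right side of (3) is at least some $c_0>0$ that depends neither on $r$ nor on $\tau$.

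Let $r\downarrow0$. The events in (3) decrease. As $B$ and $Y$ are compact and $\mathcal G$ is closed, their intersection is the event

$$
E_u=\{X_u(z)\in\mathcal G_{z,\sigma^u\omega}\text{ for some }z\in B\}.
$$

Thus $E=\bigcup_uE_u$ satisfies $P(E\mid\mathcal F_\tau)\ge c_0$ for every $\tau$. By Lévy's zero-one law $P(E\mid\mathcal F_\tau)\to\mathbf 1_E$, so $P(E)=1$. On $E_u$ there is a $z\in B$ whose averages from time $u$ onward eventually lie in $U$. The first $u$ terms do not affect the limit, and (7) follows.

There are only countably many pairs $(W',U)$. So, with probability one, (7) holds for all pairs that arise from any $\bar z$ and $a$. For each $i$ we can then find $z^i$ with $|z^i-\bar z|<1/i$ and $|H_n(z^i)-a|<1/i$ for all $n\ge n_i$, where the $n_i$ increase. Put $z_n=z^i$ for $n_i\le n<n_{i+1}$. This proves 2).

For 3), let $a$ be an extreme point of $K(\bar z)$, and let $\mu$ be a stationary solution with mean $a$. By Birkhoff's theorem, $A_n(\bar z,x,\omega)$ converges $\mu$-almost surely to a limit with mean $a$. By Lemma 1 this limit lies in $K(\bar z)$. Since $a$ is extreme, the limit equals $a$ almost surely. So (6) is nonempty for almost every $\omega$, and $a\in K_d(\bar z)$ because $N-d<0$.

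For a scalar output, take sequences for the two endpoints of the interval $K(\bar z)$. The intermediate value theorem, applied on the segments joining them, gives the remaining values. ∎

Lemma 1 and the last part of the proof also show that $\min K(z)=\lim_n\inf_xA_n(z,x,\omega)$ almost surely, for each fixed $z$. This is the interpretation given in the Introduction.

Theorem 1 also determines optimal values. Suppose that $d>N$, the rank condition holds almost everywhere, and $z\mapsto\min K(z)$ is continuous. Let $Z\subset\Theta$ be compact and equal to the closure of its interior. Then 1) and 3) give, with probability one,

$$
\min_{z\in Z}H_n(z)\ \to\ \min_{z\in Z}\ \min K(z),
$$

and every cluster point of sample-path minimizers solves the problem on the right.

Statement 2) applies to large state spaces as well. If the set (6) contains, with positive probability, a submanifold of codimension $i$, then $d=i+1$ is enough for any $N$.

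### 3.3 Convergence of the sample-path derivatives

The *trigonometric output of order $k$* has components $\cos(ix_\nu)$ and $\sin(ix_\nu)$, where $i=1,\dots,k$ and $x_\nu$ runs through the coordinates of $x$. We write $(N-d)^+=\max(N-d,0)$.

**Theorem 2** *Assume (A1) and (A2). Let $k\ge0$ be an integer and let $\bar z\in\Theta$.*

*1) If $\Lambda(\bar z,n_0+k)<0$, or if $k\ge1$ and $\Gamma(\bar z,k)<0$, then every output converges to order $k$ at $\bar z$.*

*2) Let $p=k-(N-d)^+$ be positive. Suppose that the rank condition holds at $\bar z$, and that $\{z:\Gamma(z,p)>0\}$ has positive Lebesgue measure in every neighborhood of $\bar z$. Then, for the trigonometric output of order $k$, with probability one there are $n_i\to\infty$ and $z_i\to\bar z$ such that $\|\partial^kH_{n_i}(z_i)\|\to\infty$.*

*3) Let $d\ge N$ and $k\ge1$. For almost every $\bar z$ at which the rank condition holds and $\Gamma(\bar z,k)\ne0$,*

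$$
\text{every output converges to order }k\text{ at }\bar z\quad\Longleftrightarrow\quad\Gamma(\bar z,k)<0 .
$$

**Proof of 1).** This part uses moment bounds and Sobolev embedding, as is customary for stochastic flows (Kunita (1990)). Put $\Pi_{i,t}(z)=\partial_xT^{t-i}(z,X_i(z),\sigma^i\omega)$.

Each hypothesis says that a moment at one finite time is below one. By (A1), this remains true on a small closed ball $B\subset\Theta$ around $\bar z$ and for a slightly larger exponent $p$. Splitting time into blocks, we obtain $\rho<1$ with

$$
\mathbb E\big[\,|\Pi_{i,t}|_*^p\ \big|\ \mathcal F_i\big]\le C\rho^{t-i}. \tag{8}
$$

Under the hypothesis on $\Gamma$, we have $k<p<k+1$, and $|\cdot|_*$ is the supremum of the norm over $B$. Under the hypothesis on $\Lambda$, we have $p>n_0+k$, and $|\cdot|_*$ is the norm at any fixed $z\in B$, with constants independent of $z$.

Put $\varrho_{0,t}=1$ and $\varrho_{\nu,t}=1+\max_{1\le\nu'\le\nu}|\partial^{\nu'}X_t|_*^{1/\nu'}$. We show by induction on $\nu$ that

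$$
\sup_t\mathbb E\,\varrho_{\nu,t}^p<\infty . \tag{9}
$$

Differentiating (1) $\nu$ times gives $\partial^\nu X_t=\sum_{i=1}^t\Pi_{i,t}Q_i$. Here $Q_i$ is $\mathcal F_i$-measurable. It is a sum of products of derivatives of $X_{i-1}$ with bounded coefficients, where each factor has order below $\nu$ and the total order is at most $\nu$. Thus $|Q_i|_*\le C\varrho_{\nu-1,i-1}^\nu$.

By (8), Jensen's inequality and the induction hypothesis, $\mathbb E|\Pi_{i,t}Q_i|_*^{p/\nu}\le C\rho^{(t-i)/\nu}$. Sum over $i$, using Minkowski's inequality if $p\ge\nu$ and subadditivity of the power otherwise. This gives (9).

Let $\psi_t(z)=\psi(z,X_t(z),\xi_{t+1})$. Then $|\partial^\nu\psi_t|_*\le C\varrho_{\nu,t}^\nu$. We deduce that, for some $\alpha\in(0,1)$ and $\lambda>1$,

$$
\sup_t\mathbb E\|\psi_t\|_{C^{k,\alpha}(B)}<\infty,\qquad\sup_t\mathbb E\|\psi_t\|_{C^k(B)}^\lambda<\infty . \tag{10}
$$

Under the hypothesis on $\Gamma$, take $\alpha=p-k$ and $\lambda=p/k$, and use $\|\cdot\|_{C^{k,\alpha}}\le C\|\cdot\|_{C^k}^{1-\alpha}\|\cdot\|_{C^{k+1}}^\alpha$.

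Under the hypothesis on $\Lambda$, take $\lambda=p/(n_0+k)$, with $p$ so close to $n_0+k$ that $\alpha=n_0(1-1/\lambda)<1$. Integrating (9) over $B$ bounds $\mathbb E\|\psi_t\|_{W^{n_0+k,\lambda}(B)}^\lambda$. This Sobolev space embeds in $C^{k,\alpha}(B)$, so (10) follows.

By (10), $\mathbb E\|H_n\|_{C^{k,\alpha}}$ is bounded. Since $H_\infty$ is the pointwise limit of $\mathbb EH_n$, it belongs to $C^{k,\alpha}(B)$. For some $\theta\in(0,1)$ we have the interpolation inequality $\|\cdot\|_{C^k}\le C\|\cdot\|_{L^1}^\theta\|\cdot\|_{C^{k,\alpha}}^{1-\theta}$. With (2) and Hölder's inequality, it gives

$$
\mathbb E\|H_n-H_\infty\|_{C^k(B)}\le Cn^{-\theta/2}.
$$

So the convergence is almost sure along $n_i=i^b$, for an integer $b>2/\theta$. For $n_i\le n<n_{i+1}$, the error exceeds that at $n_i$ by at most

$$
\frac1{n_i}\sum_{n_i\le t<n_{i+1}}\|\psi_t-H_\infty\|_{C^k(B)} .
$$

By (10), this has $\lambda$th moment at most $Ci^{-\lambda}$. It therefore tends to zero almost surely.

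**Proof of 2).** Fix a neighborhood $W'$ of $\bar z$ and a unit vector $v\in D$. We show that, with probability one,

$$
\limsup_{n\to\infty}\ \frac1n\sup_{z\in W'}|\partial_vX_n(z)|^k=\infty . \tag{11}
$$

*Step 1: reduction to a compact set of states.* Let $C_0\ge1$ bound $\|\partial_xT\|$. Choose $b$ with $C_0^pP(\beta(\xi_1)>b)\le1/2$. Put $M_b=\{x\in M:|x|\le b\}$ and $L_t^*=\max_{x\in M_b}\|\partial_xT^t\|$.

Fix $z$ with $\Gamma=\Gamma(z,p)>0$, and write $m_t=\mathbb EL_t^p$ and $m_t^*=\mathbb E(L_t^*)^p$. If $i\le t$ is the first index with $\beta(\xi_i)\le b$, then

$$
L_{2t}\le C_0^i\,L_t^*(\sigma^i\omega)\,L_{t-i}(\sigma^{i+t}\omega).
$$

If there is no such index, then $L_{2t}\le C_0^tL_t(\sigma^t\omega)$. By independence,

$$
m_{2t}\le2C_0^p\,m_t^*\max_{i\le t}m_i+m_t .
$$

Since $m_t^*\le m_t=e^{(\Gamma+o(1))t}$ and $\Gamma>0$, we obtain $m_t^*=e^{(\Gamma+o(1))t}$.

Cover $M_b$ by finitely many compact sets $Y$, each contained in a neighborhood $V$ from Lemma 2. By Fubini's theorem we can choose $\gamma>0$ and a closed ball $B$ in a translate of $D$ such that $\Gamma(z,p)>\gamma$ on a subset of $B$ of positive measure. We take $B$ inside $W'$ and inside all the corresponding neighborhoods $W$.

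*Step 2: a large Jacobian stays large on a ball.* Put $\varepsilon=\gamma/(7N)$. Let $\mathcal A_t(z)$ be the event that, for all $i<t$,

$$
L_i\le e^{\varepsilon t}L_t^*\qquad\text{and}\qquad L_i\,L_{t-i-1}(\sigma^{i+1}\omega)\le e^{\varepsilon t}L_t^* .
$$

For $z$ as in Step 1,

$$
\mathbb E[(L_t^*)^p;\ \mathcal A_t(z)^c]\le e^{-p\varepsilon t}\sum_{i<t}(m_i+m_im_{t-i-1})\le e^{(\Gamma-p\varepsilon+o(1))t}.
$$

This is negligible compared with $m_t^*$. By Fatou's lemma, for all large $t$,

$$
\int_B\mathbb E[(L_t^*)^p;\ \mathcal A_t(z)]\,dz\ge e^{\gamma t}.
$$

The values $L_t^*<1$ contribute a bounded amount, and $L_t^*\le C_0^t$. Splitting into dyadic ranges, we find $R=R_t\in[1,C_0^t]$ and one of the sets $Y$ such that

$$
\int_BP\big(\mathcal A_t(z),\ R\le L_t^*<2R,\ L_t^*\text{ is attained in }Y\cap M_b\big)\,dz\ \ge\ c\,t^{-1}e^{\gamma t}R^{-p}. \tag{12}
$$

On the event in (12), the chain rule gives

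$$
\sup_{x\in M}\|\partial_x^2T^t\|\le C\sum_{i<t}L_i^2\,L_{t-i-1}(\sigma^{i+1}\omega)\le Cte^{2\varepsilon t}R^2 .
$$

Put $r=e^{-3\varepsilon t}/R$. For large $t$, it follows that $\|\partial_xT^t\|\ge R/2$ within distance $r$ of the maximizing point.

*Step 3: hitting the ball.* Apply part 2) of Lemma 3 with $s=0$, $\kappa=1$ and the closed set

$$
\mathcal G=\{(z,y,\omega)\in B\times Y\times\Omega:\ \|\partial_xT^t(z,x,\omega)\|\ge R/2\text{ for all }x\in M\text{ with }|x-y|<r\}.
$$

The integral of $q$ is bounded below by (12). Moreover,

$$
\mathcal E(r)\le Cr^{-(N-d)^+}\log(1/r)\le Cte^{3N\varepsilon t}R^{(N-d)^+}.
$$

Put $t'=t+j+\ell$. Since $p+(N-d)^+=k$, for all large $t$ and all $\tau$ we get

$$
P\Big(\max_B|\partial_vX_{\tau+t'}|\ge cR_t\ \Big|\ \mathcal F_\tau\Big)\ \ge\ \delta_t:=e^{\gamma t/2}R_t^{-k}.
$$

In particular $\delta_t\le1$. Apply this bound to $\lceil t/\delta_t\rceil$ consecutive blocks of length $t'$. With probability at least $1-e^{-t}$, there is an $n$ with

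$$
t\le n\le Ct^2e^{-\gamma t/2}R_t^k\qquad\text{and}\qquad\max_B|\partial_vX_n|\ge cR_t .
$$

For this $n$ we have $n^{-1}\max_B|\partial_vX_n|^k\ge ct^{-2}e^{\gamma t/2}$. The Borel–Cantelli lemma gives (11).

*Step 4: from states to outputs.* Suppose that $\partial_v^kH_n$ were bounded on $W'$, uniformly in $n$. Since $\psi_n=(n+1)H_{n+1}-nH_n$, we would have $\sup_{W'}|\partial_v^k\psi_n|=O(n)$.

Let $x(z)$ be a coordinate of $X_n(z)$, and let $\mathrm i=\sqrt{-1}$. The expression $e^{-\mathrm i\nu x}\partial_v^ke^{\mathrm i\nu x}$ is a polynomial in $\nu$ of degree at most $k$. It vanishes at $\nu=0$, and its coefficient of $\nu^k$ is $(\mathrm i\,\partial_vx)^k$. Its values at $\nu=1,\dots,k$ would be $O(n)$. Taking the $k$th finite difference would give $\sup_{W'}|\partial_vx|^k=O(n)$, contrary to (11).

Letting $W'$ run through a countable base of relatively compact neighborhoods of $\bar z$ proves 2).

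**Proof of 3).** Here $p=k$. At almost every point of the Borel set $\{z:\Gamma(z,k)>0\}$, that set has positive measure in every neighborhood. The claim follows from 1) and 2). ∎

## 4 Discussion

Birbil *et al.* (2004) regard their first-order and second-order convergence hypotheses as complementary. With pathwise derivatives, and under the conditions of part 3) of Theorem 2, the difference between them is one moment. The convergence hypotheses of their Theorems 1 and 2 hold near $\bar z$ for all outputs exactly when $\Gamma(\bar z,1)<0$. Those of their Theorem 4 hold for all outputs exactly when $\Gamma(\bar z,2)<0$. Their first-order theorems also allow other derivative estimators. That freedom does not affect our Theorem 1, which concerns function values.

The two thresholds are distinct. On the circle, with $n_0=d=N=1$, take

$$
T(z,x,\xi)=\zeta\sin x+\zeta'z+\zeta''\pmod{2\pi}.
$$

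The three noise variables are independent, $\zeta''$ is uniform on the circle, and $\zeta'$ is uniform on $(0,1)$. The variable $\zeta$ has a positive continuous density on a bounded open interval, with $\mathbb E|\zeta|<1$ and $\mathbb E\zeta^2>2$. The rank condition holds with $\ell=1$ and $\bar x=0$. The states after time zero are independent and uniform, and independent of the variables $\zeta$. Therefore

$$
\Gamma(z,1)\le\log\mathbb E|\zeta|<0<\log(\mathbb E\zeta^2/2)\le\Gamma(z,2).
$$

Every output converges to order one, while some output fails to converge to order two.

We next show that the dependence on dimension is real. The example is a discrete-time version, with decision variables added, of the conformal flow on the sphere studied by Baxendale (1986). Let $M$ be the unit sphere in $\mathbb R^{N+1}$, write $x=(x_1,x')$, and put

$$
\phi(x)=\frac{(5x_1+3,\ 4x')}{5+3x_1},\qquad
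T(z,x,\xi)=\exp\Big(\sum_{i=1}^dz_i\Sigma_i\Big)\,Q\,\phi(x). \tag{13}
$$

Here $\xi=(Q,\Sigma_1,\dots,\Sigma_d)$ has independent components. The matrix $Q$ is a uniformly distributed rotation, and each $\Sigma_i$ is uniform on the open unit ball of skew-symmetric matrices. Let $\Theta=\{z\in\mathbb R^d:|z|<2\}$ and $D=\mathbb R^d$. Assumptions (A1) and (A2) hold. For each $z$, the states $X_1(z),X_2(z),\dots$ are independent and uniform on the sphere.

**Theorem 3** *Consider the model (13), and let $k\ge0$.*

*1) If $d+k<N$, then every output converges to order $k$ at every point.*

*2) If $d+k>N$, then some output converges to order $k$ at no point.*

*3) For the output $\psi=x_1$ we have $H_\infty=0$, whereas $\min K(z)=-a_0$ for a constant $a_0>0$ that does not depend on $z$.*

**Proof.** The map $\phi$ is a Möbius transformation. It stretches all tangent vectors at $x$ by $\chi(x)=4/(5+3x_1)$. Its Jacobian determinant is $\chi^N$, so $\int\chi^N=1$ for the uniform law. The function $p\mapsto\log\int\chi^p$ is strictly convex and vanishes at $0$ and $N$. By independence of the states,

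$$
\Lambda(z,p)=\log\int\chi^p<0\qquad\text{for }0<p<N.
$$

Statement 1) follows from Theorem 2.

Each map $T^t(z,\cdot,\omega)$ is a Möbius transformation. Its stretching factor has the form $(1-|b|^2)/|x-b|^2$ with $|b|<1$, so its largest and smallest values have product one. Hence $L_t\ge\prod_{i<t}\chi(X_i)^{-1}$, and

$$
\Gamma(z,p)\ge\log\int\chi^{-p}>0\qquad\text{for all }p>0 .
$$

We check the rank condition with $\ell=2$, at a noise value where all $\Sigma_i$ vanish. Choose the first rotation so that the intermediate state is not a critical point of $\chi$. Choose the second so that the final state is $y$. Let $e=(v,w)$ be nonzero.

Suppose $v\ne0$. Varying the second rotation moves the final state in every direction. We can also vary the matrices $\Sigma_i$ of the second step, adjusting $Q$ to keep the total rotation at $z$ fixed. This leaves the state unchanged and changes $\partial_eT^2$, to first order, by $(\sum_iv_i\,\delta\Sigma_i)y$. That is an arbitrary tangent vector, so the rank is $2N$.

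Suppose $v=0$. Varying the second rotation gives all $2N-1$ directions that preserve the length of $\partial_eT^2$. Varying the first rotation changes this length, because it changes $\chi$ at the intermediate state. Again the rank is $2N$.

For 3), replacing $Q$ by $\exp(\sum z_i\Sigma_i)Q$ is a bijection of the noise space that preserves its law. Hence $K(z)=K(0)$. At $z=0$, consider the backward Markov chain

$$
X_t=\phi^{-1}(Q_{t+1}^{-1}X_{t+1}).
$$

Its stationary law is the image of the uniform law under $\phi^{-1}$. Its two-sided stationary version satisfies the recursion in (1), and so gives a stationary solution. The first coordinate of $\phi^{-1}(x)$ is $(5x_1-3)/(5-3x_1)$, which is less than $x_1$ when $|x_1|<1$. So this solution has negative mean output, which proves 3).

Statement 2) now follows from part 2) of Theorem 2 if $k\ge1$. If $k=0$, it follows from Theorem 1 and the density of $\Theta^*$. ∎

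Now take $N=4$ and $d=5$, and let $H_n$ be the average of the first coordinate of the state. Consider

$$
\begin{array}{ll}
\min&|z|^2+y\\
\text{s.t.}&\min\{y,\ y-2-H_\infty(z)\}=0,\qquad |z|<2,\quad 0<y<4 .
\end{array} \tag{14}
$$

Its unique solution is $(z,y)=(0,2)$. Only the second entry of the minimum is active there, and the reduced Hessian is $2I$. So linear independence, the determinantal sign condition and upper level strict complementarity, as used by Birbil *et al.* (2004), all hold.

The simulation is also well behaved on every fixed line in the decision space. Apply part 1) of Theorem 2 to the line, using $1+2<N$. With probability one, $H_n$ and its first two derivatives along the line converge locally uniformly to zero.

Nevertheless the sample-path method fails. In $\mathrm{MPCC}_n$ the constraint says $y=2+H_n(z)$. Since $|H_n|\le1$, global minimizers $(z_n,y_n)$ exist and satisfy $|z_n|^2\le2$. Part 1) of Theorem 1 gives $\liminf H_n(z_n)\ge-a_0$. Part 3), applied at points of $\Theta^*$ near the origin, gives $\limsup(|z_n|^2+H_n(z_n))\le-a_0$. Therefore, with probability one,

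$$
(z_n,y_n)\to(0,\ 2-a_0),
$$

and this point is infeasible for (14).

## 5 Summary and conclusions

We have examined the convergence hypotheses of sample-path methods for smooth, uniformly ergodic recursions that satisfy a rank condition. When the number of decision directions exceeds the state dimension, an optimizer can steer the simulation to the averages of stationary solutions that anticipate the random numbers. At almost every decision, the epi-limit of a simulated objective is then $\min K(z)$, which may be below the steady-state mean. When the number of directions is at least the state dimension, the sign of $\Gamma(z,k)$, if nonzero, decides convergence to order $k\ge1$ at almost every decision.

Several cases remain open. We have not determined the full limit of the function values for $d\le N$, or treated the critical values $\Gamma(z,k)=0$ and, in the example, $d+k=N$. For $d<N$, the conditions in parts 1) and 2) of Theorem 2 need not meet. Part 2) shows that the derivative estimators diverge, but it does not assert that spurious stationary points appear. Finally, discrete-event systems with nonsmooth transitions are outside (A1).

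## Appendix: The rank condition

**Proof of Lemma 2.** Take $\ell$, $\bar x$ and $\bar\xi$ from Definition 3, and use coordinates near $\bar x$, $\bar\xi$ and $y$. Write $\Phi(b,\xi)=T^\ell(z,x,\xi)$, where $b=(z,x)$.

For a unit vector $e\in D\times\mathbb R^N$, let $J_e$ be the Jacobian of $(\Phi,\partial_e\Phi)$ with respect to $\xi$ at $(\bar z,\bar x,\bar\xi)$. By compactness of the unit sphere, there is $\delta>0$ such that the $2N$ singular values of every $J_e$ are at least $2\delta$.

Take a small ball $G$ around $\bar\xi$ and a small convex neighborhood $W\times O$ of $(\bar z,\bar x)$. For $b$ and $b+\rho e$ in $W\times O$, with $\rho\ge0$, put

$$
\Psi(\xi)=(\Psi_1(\xi),\Psi_2(\xi))=\Big(\Phi(b,\xi),\ \int_0^1\partial_e\Phi(b+\theta\rho e,\xi)\,d\theta\Big).
$$

If the neighborhoods are small enough, the Jacobian of $\Psi$ is within $\delta$ of $J_e$ throughout $G$, for all $b$, $\rho$ and $e$. So on each section of $G$ parallel to $(\ker J_e)^\perp$ we have

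$$
|\Psi(\xi)-\Psi(\xi')|\ge\delta|\xi-\xi'|.
$$

Within such a section, the preimage of a set of volume $\lambda$ has volume at most $\delta^{-2N}\lambda$. The noise density is bounded above and below on $G$. By Fubini's theorem, $\Psi$ has a uniformly bounded density on the event $\xi\in G$.

The case $\rho=0$ is c). For $\rho>0$ we have $\Phi(b+\rho e,\xi)=\Psi_1+\rho\Psi_2$. The pair in b) therefore has density at most $C\rho^{-N}$, which proves b).

Since $\partial_\xi\Phi$ has rank $N$, we can complete $\Phi(b,\cdot)$ by some of the coordinates of $\xi$ to a local diffeomorphism. Shrink $G$, and then $W\times O$. By the inverse function theorem, these maps are diffeomorphisms on $G$ whose Jacobian determinants are uniformly bounded away from zero and infinity. Their images contain a fixed open product set $V\times V'$ with $y\in V$. Integrating out the added coordinates gives a). ∎

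The last result shows that the rank condition is generic in a standard class of models, which includes Gaussian noise.

**Proposition 1** *Let $M=\mathbb R^N$ and $T(z,x,\xi)=\phi(z,x)+\xi$. Suppose that $\phi$ is smooth and bounded with bounded derivatives, and that $\xi$ has a positive continuous density on $\mathbb R^N$. Then (A1) and (A2) hold.*

*Moreover, put $\ell=N(d+N)+1$ and fix distinct points $y_0,\dots,y_{\ell-1}$. There is a nonzero polynomial in the first and second derivatives of $\phi$ at the points $(\bar z,y_i)$ whose nonvanishing implies the rank condition at $\bar z$.*

**Proof.** Assumption (A1) is immediate. For (A2), take $j=1$, and let $p_0(y)$ be the minimum of the noise density on the closed ball of radius $\sup|\phi|$ around $y$.

Take $\bar x=y_0$, and use the successive states $y_1,\dots,y_\ell$ as coordinates for the noise. Then $T^\ell=y_\ell$, which can be any point. For $e=(v,w)$ we have $\partial_eT^\ell=w_\ell$, where

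$$
w_0=w,\qquad w_{i+1}=\partial_z\phi(\bar z,y_i)\,v+\partial_x\phi(\bar z,y_i)\,w_i .
$$

The linear map $e\mapsto w_\ell$ is an $N\times(d+N)$ matrix that does not depend on $y_\ell$. The rank condition holds if this matrix, as a function of the first coordinates of $y_1,\dots,y_{\ell-1}$, has a nonzero Jacobian determinant. This determinant is a polynomial of the stated kind.

To see that it is not the zero polynomial, let $\partial_z\phi=0$ and $\partial_x\phi=I$ at all the points. The derivative with respect to the first coordinate of $y_i$ is then

$$
\partial_{x_1}\big(\partial_z\phi|_D,\ \partial_x\phi\big)(\bar z,y_i).
$$

These $N(d+N)$ matrices can be prescribed freely, so they can be chosen to form a basis. ∎

If $\phi$ is real analytic and $\Theta$ is connected, the value of this polynomial is an analytic function of $\bar z$. Checking that it is nonzero at one decision then gives the rank condition at almost every decision.
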